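\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{The Price of Capacity in Timely Broadcasting: Age-Rate Tradeoffs for Arbitrary Zero-Error Codes under I.I.D. Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The loss of freshness incurred by operating near capacity is determined for packet erasure broadcast channels with feedback. There are $M$ users with independent erasures of probability $\epsilon$, equal rate constraints, and updates of $K$ packets generated at will. The lower bounds hold for all causal codes with zero-error decoding, including nonlinear codes and codes that split packets. The upper bounds use linear codes over a field with more than $M$ elements. (i) For fixed $K$ and $\epsilon$ and $M\to\infty$, the minimum average age of information is asymptotic to $KM/2$ at every fixed sum rate below one, and to $KM/(2(1-\epsilon)^K)$ within $o(1/M)$ of capacity. For single-packet updates, capacity thus costs the entire first-order gain of coding over scheduling. (ii) For every $M$, as $K\to\infty$, the minimum age at any sum rate $\rho$ below capacity, in units of $K$ slots, equals $\min_{\rho\le r<1}\{\frac{M}{2r}+\frac{L}{2(1-r)}\}$ up to an error bounded in terms of $\epsilon$ alone, where $L=\sum_{k\le M}\epsilon^k/(1-\epsilon^k)$. For long updates and many users, approaching capacity doubles the age.
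\end{abstract}

\section{Introduction}\label{sec:intro}
A base station that serves real-time applications has two goals. Each user should hold a recent update, and as much data as possible should get through. The first goal is measured by the {\it Age of Information (AoI)} \cite{KGRK}, the time elapsed since the newest decoded update was generated. The second is measured by rate. This paper asks how far the two goals conflict when the encoder may use any code.

Age-optimal scheduling is studied in \cite{KSUSM}, and under throughput constraints in \cite{KSM}. Coding for age is studied on point-to-point erasure channels in \cite{YNSZ,NTN}, on two-user broadcast packet erasure channels (BPECs) in \cite{CS,FY}, and on noiseless MIMO broadcast channels in \cite{FGZ}. On the side of rate, the feedback capacity of the BPEC is known for two users \cite{GT} and for symmetric channels with any number of users \cite{Wang,GGT}. It is achieved by combining packets that were overheard by unintended users. Two-user coding under deadlines is treated in \cite{LWL}.

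Chen, Liu, Wang and Saeedi Bidokhti \cite{CLWS} posed the problem of minimizing age under rate constraints on the $M$-user BPEC. They argued that efficient combining requires waiting, proposed max-weight policies over coding actions, and observed in simulations that the age grows with the rate constraint. Their rate-dependent lower bound is $\frac{M}{2r}+\frac12$ for unit weights and sum rate $r$. This bound {\it decreases} with $r$, so it leaves open whether the tradeoff belongs to the channel or only to the policies.

The difficulty is to rule out a code that repairs many recent losses with very few transmissions. Such a repair is an index code for random side information. Strong bounds for these codes are known in the scalar linear case \cite{GRW}, but they rest on counting low-rank matrices and do not cover nonlinear codes or unlimited packet splitting. We work with entropies only, and show that the tradeoff belongs to the channel.

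We assume independent erasures of equal probability $\epsilon$, equal weights and rate constraints, zero-error decoding, and updates of $K$ packets generated at will. The case $K=1$ is the symmetric network of \cite{CLWS}. The contributions are as follows, where achievability uses a field with more than $M$ elements. (i) For fixed $K$ and large $M$, a code with relative gap $\Delta$ to capacity delivers at most $(1-\epsilon)^K+o(1)$ packets per slot within any deadline that is both $o(1/\Delta)$ and $e^{o(\sqrt M)}$ (Theorem~\ref{thm:timely}). This is what direct reception gives with no repair at all. (ii) For fixed $K$, we find the minimum age to first order in $M$, both at fixed rates below one and at capacity (Corollary~\ref{cor:short}). The ratio is $(1-\epsilon)^{-K}$. (iii) For $K\to\infty$, we find the whole age-rate curve within $4L+1$ update durations, for every $M$, where $L\le\epsilon/(1-\epsilon)^2$ (Corollary~\ref{cor:long}). To our knowledge, these are the first converses that establish an age-rate tradeoff on this channel for arbitrary codes.

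\subsection{Notation}
Sets are written in calligraphic letters, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. We write $X_s^t=(X_s,\dots,X_t)$ and $X^t=X_1^t$. Entropies are measured in packets, i.e., with logarithms to the base of the packet alphabet size.

\section{System Model}\label{sec:model}
In slot $t=1,2,\dots$ the encoder broadcasts a packet $X_t$ from a finite alphabet $\cX$. The set of users that miss it is $\cE_t\subset[M]$. Each user belongs to $\cE_t$ with probability $\epsilon\in(0,1)$, independently over users and slots. Let $p=1-\epsilon$. At each time $g=0,1,\dots$ an {\it update} is generated for each user, and it can be used from slot $g+1$ on. Updates are independent and uniform on $\cX^K$.

\subsection{Coding Policies}
A {\it policy} chooses $X_t$ as an arbitrary function of the available updates, of $\cE_1,\dots,\cE_{t-1}$, and of shared randomness. The users know the past erasure sets and the shared randomness. For $\cA\subset[M]$, let $Y_\cA^t$ consist of the packets $X_s$, $s\le t$, that some user in $\cA$ received.

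{\it All entropies are evaluated for a fixed realization of the erasures and the shared randomness.} They are therefore random variables, and $\E$ averages over the realization. A quantity attached to slot $s$ is {\it predictable} if it depends only on $\cE_1,\dots,\cE_{s-1}$ and the shared randomness. Every entropy of updates and of $X_1,\dots,X_s$ is predictable.

\begin{definition}
User $i$ has decoded its update $F$ by time $t$ if $H(F|Y_{\{i\}}^t)=0$. Let $g_i(t)$ be the largest generation time among these updates, or $0$ if there is none. The age of user $i$ is $h_i(t)=t-g_i(t)$.
\end{definition}

For $u\ge1$, let $N(u,t)$ count the users with $g_i(t)\ge u$. Then
\begin{equation}\label{eq:area}
\frac1M\sum_{i=1}^M h_i(t)=\sum_{u=1}^t\Big(1-\frac{N(u,t)}M\Big).
\end{equation}

\subsection{Age and Rate Efficiency}
If user $i$ decodes $n_i(T)$ updates by time $T$, its rate is $r_i=\liminf_T K\E[n_i(T)]/T$. As in \cite{CLWS}, an outdated update still counts toward the rate. The minimum age at sum rate $\rho$ is
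\begin{equation}\label{eq:objective}
\begin{aligned}
J_K(\rho)=\inf\ &\limsup_{T\to\infty}\frac1{MT}\sum_{t=1}^T\sum_{i=1}^M\E[h_i(t)]\\
\text{s.t. }&r_i\ge\rho/M,\quad i\in[M],
\end{aligned}
\end{equation}
where the infimum is over all policies. Put
\[
c_k=\frac{\epsilon^k}{1-\epsilon^k},\qquad L_n=\sum_{k=1}^nc_k,\qquad L=L_M\le\frac{\epsilon}{p^2}.
\]
The sum capacity with equal rates is $C=M/(M+L)$ \cite{Wang,GGT}. We take $0\le\rho<C$ and call $\Delta=1-\rho/C$ the {\it gap}.

\begin{remark}\label{rem:arrivals}
Random arrivals can be simulated by ignoring updates according to the shared randomness. All lower bounds below therefore hold also for the Bernoulli arrivals of \cite{CLWS}, at every arrival rate $\theta$.
\end{remark}

\section{Coding Policies and Upper Bounds}\label{sec:upper}
In this section $\cX$ is a field with more than $M$ elements. Our policies send packets uncoded and repair the losses afterwards. The following lemma is the symmetric case of Wang's packet evolution scheme \cite{Wang} (see also \cite{GGT}), in the form that we need.

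\begin{lemma}\label{lem:repair}
Suppose that $N$ packets for each of $n\le M$ users have been sent once, uncoded. A linear code completes their delivery in $\tau_N$ further slots, where $\E|\tau_N/N-L_n|\to0$ as $N\to\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

Since $L_n\le L$, the cost of a repair hardly depends on the number of users that share it. Large batches therefore save rate, but their first updates wait longer. This balance is expressed by
\begin{equation}\label{eq:Phi}
\Phi(\rho)=\min_{\rho\le r<1}\Big\{\frac M{2r}+\frac L{2(1-r)}\Big\}.
\end{equation}
The substitution $r=n/(n+L)$ gives $\Phi(\rho)=\varphi(n^*)$, where
\begin{equation}\label{eq:phi}
\begin{aligned}
\varphi(n)&=\tfrac12\big(M+L+n+ML/n\big),\\
n^*&=\max\big\{\sqrt{ML},\,L\rho/(1-\rho)\big\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:upper}
Fix $\epsilon$, and let $\cX$ be a field with $|\cX|>M$.
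\begin{itemize}
\item[(a)] For fixed $K$ and $\rho<1$, as $M\to\infty$,
\[J_K(\rho)\le(1+o(1))KM/2.\]
\item[(b)] For fixed $K$, as $M\to\infty$,
\[\sup_{\rho<C}J_K(\rho)\le(1+o(1))KM/(2p^K).\]
\item[(c)] For every $M$ and $\rho<C$,
\[\limsup_{K\to\infty}J_K(\rho)/K\le\Phi(\rho)+2L+1.\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section the alphabet is arbitrary. Let $W(\cB)$ denote the contents of a set $\cB$ of updates. Since updates are independent, every function $Z$ of them satisfies
\begin{equation}\label{eq:mono}
I(W(\cB);Z|W(\cC))\le I(W(\cB);Z|W(\cC'))
\end{equation}
whenever $\cC\subset\cC'$ and $\cB\cap\cC'=\varnothing$.

We also use the degraded-channel argument of \cite{OL,Wang,GGT}, on each realization separately. Let $i_1,\dots,i_n$ be distinct users, $\cA_k=\{i_1,\dots,i_k\}$, and let $F_k$ be a fixed collection of updates of user $i_k$. For $s>\tau\ge0$ define the predictable quantities
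\[
\gamma_{k,s}=I(X_s;F_k|F^{k-1},X^\tau,Y_{\cA_k}^{s-1}).
\]
Then
\begin{align}
&\sum_{k=1}^n\gamma_{k,s}\le1-H(X_s|F^n,X^\tau,Y_{\cA_n}^{s-1}),\label{eq:chain1}\\
&\sum_{s=\tau+1}^t1_{\{\cA_k\not\subset\cE_s\}}\gamma_{k,s}=I(F_k;Y_{\cA_k}^t|F^{k-1},X^\tau).\label{eq:chain2}
\end{align}
Indeed, $\gamma_{k,s}$ is at most the decrease of $H(X_s|F^j,X^\tau,Y_{\cA_j}^{s-1})$ from $j=k-1$ to $j=k$, which gives \eqref{eq:chain1}. Equation \eqref{eq:chain2} is the chain rule.

\subsection{Updates of Fixed Length}
For an integer $D\ge1$, let
\[
\eta_s=I(X_s;X_{s+1}^{s+D}|X^{s-1}).
\]
This is how much of the new content of slot $s$ can be recovered from the next $D$ slots. Near capacity it is small, even though all the other slots are given.

\begin{lemma}\label{lem:thin}
There is $b=b(\epsilon)$ such that, if $b\le D\le e^{\sqrt M/b}$, every policy that is feasible in \eqref{eq:objective} satisfies
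\[
\bar\eta:=\limsup_{T\to\infty}\frac1T\sum_{s=1}^T\E[\eta_s]\le2D\Delta+\frac1D+\frac{b\ln D}{\sqrt M}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

\begin{definition}
An update is $D$-timely if it is decoded at most $D$ slots after its generation. If $\cT$ is the set of $D$-timely updates decoded by time $T$, the timely throughput is $f_D=\limsup_T K\E|\cT|/T$.
\end{definition}

\begin{theorem}\label{thm:timely}
For all $\epsilon$, $K$ and $\xi>0$ there is $c_0>0$ with the following property. If $M\ge1/c_0$ and $D\le\min\{c_0/\Delta,e^{c_0\sqrt M}\}$, then every policy that is feasible in \eqref{eq:objective} has
\[
f_D\le p^K+\xi.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:timely}.
\end{proof}

\begin{theorem}\label{thm:short}
Fix $\epsilon$ and $K$. If $M\to\infty$ and $M\Delta\to0$, then
\begin{equation}\label{eq:atcap}
J_K(\rho)\ge(1-o(1))\frac{KM}{2p^K}.
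\end{equation}
Moreover, there is $c'=c'(\epsilon,K)>0$ such that, for all $M$ and all $\rho<C$,
\begin{equation}\label{eq:anygap}
J_K(\rho)\ge KM/2+c'\min\{M,1/\Delta\}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:short}.
\end{proof}

\subsection{Long Updates}
For long updates we split each slot into its innovation $H(X_t|X^{t-1})$ and the remainder, its redundancy. The proof shows that, apart from boundary terms, the part of an update that is still unsent must be followed by $L$ times as much redundancy before it is decoded. Updates can share this redundancy, but only by waiting for one another.

\begin{theorem}\label{thm:long}
For all $M$, $\epsilon$ and $\rho<C$,
\[
\liminf_{K\to\infty}J_K(\rho)/K\ge\Phi(\rho)-4L.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:long}.
\end{proof}

\section{Tradeoffs and Discussion}\label{sec:discussion}
We now return to the question of Section~\ref{sec:intro}. Let $\epsilon$ be fixed and let $\cX$ be a field with $|\cX|>M$.

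\subsection{Benefits of Coding}
Theorems~\ref{thm:upper} and~\ref{thm:short} give the following.

\begin{corollary}\label{cor:short}
For fixed $K$ and $M\to\infty$,
\[
\frac{J_K(\rho)}{KM}\to
\begin{cases}
1/2&\text{if $\rho<1$ is fixed},\\
1/(2p^K)&\text{if $0<C-\rho=o(1/M)$}.
\end{cases}
\]
\end{corollary}

For $K=1$, the optimal uncoded schedule serves the oldest user \cite{KSUSM} and has age $(1+o(1))M/(2p)$. Coding can thus divide the age by $1/p$, or it can reach capacity, but no code does both. Since $C\to1$, a vanishing sacrifice of rate restores the whole gain.

\subsection{Tradeoff between Age and Rate}
Theorems~\ref{thm:upper} and~\ref{thm:long} give the following.

\begin{corollary}\label{cor:long}
For all $M$ and $\rho<C$,
\[
\limsup_{K\to\infty}\big|J_K(\rho)/K-\Phi(\rho)\big|\le4L+1.
\]
\end{corollary}

The function $\Phi$ equals $\frac12(\sqrt M+\sqrt L)^2$ up to the rate $\sqrt M/(\sqrt M+\sqrt L)$. If $M>L$, it then increases to $M+L$ at capacity. In units of $K$ slots, the minimum age is therefore $M/2+\sqrt{LM}+O(1)$ without a rate constraint, and $M+O(1)$ as $\rho\uparrow C$. The best batch size grows from $\sqrt{LM}$ to $M$. The limits in $K$ and $M$ are taken in opposite orders in the two corollaries, which is why the price of capacity is $p^{-K}$ in one and $2$ in the other.

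\subsection{Delivering Every Packet}
In the three-user simulations of \cite{CLWS}, the age decreases with the rate when the arrival rate equals the rate constraint. For many users and $\epsilon>1/2$, the optimal age is not monotone.

\begin{corollary}\label{cor:arrivals}
Let $K=1$, let updates arrive with probability $\theta=\rho/M$ per user and slot, and let $M\to\infty$. The minimum age is at most $(1+o(1))M/\rho$ for fixed $\rho\in(0,1)$, and at least $(1-o(1))M/(2p)$ if $M\Delta\to0$. The second value is the larger one when $2p<\rho<1$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:arrivals}.
\end{proof}

\section{Conclusion}
On the BPEC with feedback and i.i.d.\ erasures, age and rate conflict for every zero-error code when there are many users. With updates of fixed length, capacity multiplies the minimum age by $(1-\epsilon)^{-K}$. With long updates, batching attains the optimal curve within an additive constant, and capacity doubles the age. For fixed $K$, we have not determined the curve for gaps that tend to zero but are not $o(1/M)$, where \eqref{eq:anygap} is our only lower bound. Unequal and dependent erasures are also left open.

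\appendices

\section{Proof of Lemma~\ref{lem:repair}}\label{app:repair}
Number the users $1,\dots,n$ and identify packets with their coding vectors. Let $\cV_i$ be the span of the $N$ packets of user $i$ and of all packets that it has received. User $i$ holds {\it tokens} $(v,\cU)$ with $i\in\cU\subset[n]$. We maintain two invariants: $v\in\cV_j$ for all $j\in\cU$; and the tokens and received packets of user $i$ span $\cV_i$. Initially there is one token for each packet that its user missed, and its label $\cU$ consists of that user and the users that received it. A user without tokens has decoded everything.

Process the labels in order of increasing size. While tokens with label $\cU$ remain, take one, $v_i$, from each user that has one, and send $x=\sum_i\lambda_iv_i$. Then $x\in\cV_j$ for all $j\in\cU$. For a participating user $i$, expand each $v_j$, $j\ne i$, in the tokens and received packets of user $i$. The coefficient of $v_i$ in the resulting expansion of $x$ is $\lambda_i$ plus a linear form in the other $\lambda_j$. Since $|\cX|>n$, we can make all these coefficients nonzero. Then $x$ can replace $v_i$ in the spanning set. If user $i$ receives $x$, delete its token. Otherwise replace the token by $(x,\cU\cup([n]\setminus\cE_t))$. Both invariants are preserved.

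A slot serves at most one token of a given user, so the labels of that user's tokens evolve independently. The number of slots in which user $i$ is served under label $\cU$ is thus a sum of $N$ i.i.d.\ variables. Their mean $\mu_\cU$ is finite and, by symmetry, the same for all $i\in\cU$. The phase of $\cU$ lasts for the maximum of these sums, which is $N\mu_\cU+o(N)$ in mean.

A packet of user $k$ gets a label with $\min\cU=k$ with probability $\epsilon^k$. Its token keeps such a label until one of the users $1,\dots,k$ receives a slot in which it is served. Hence $\sum_{\min\cU=k}\mu_\cU=c_k$, and $\sum_\cU\mu_\cU=L_n$.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
In (a) and (c), time is divided into frames of a fixed length $\ell_0$, and each frame serves the next $n$ users in cyclic order. A user is then served at least once in every $\lceil M/n\rceil$ frames. If each service fails with probability at most $\phi$, independently over frames, the failures add at most $\lceil M/n\rceil\ell_0\phi/(1-\phi)$ to the expected age.

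{\bf (a)} We use clique covering \cite{BK}. Take the $n$ updates generated at the start of the frame. For each of the $K$ packet positions, send the $n$ packets uncoded, and join two users if each received the packet of the other. Edges are independent and have probability $p^2$. By \cite{GM}, such a graph can be partitioned into $O(n/\ln n)$ cliques with probability tending to one. Send the sum of each clique $\lceil\sqrt{\ln n}\rceil$ times. As $n\to\infty$, we can take $\ell_0=(1+o(1))Kn$ and $\phi=o(1)$. The sum rate tends to one, and the age is at most
\[
\ell_0+\lceil M/n\rceil\ell_0\big(\tfrac12+\tfrac{\phi}{1-\phi}\big).
\]
Let $M\to\infty$ and then $n\to\infty$.

{\bf (b)} Choose $\delta$ with $\frac L{M+L}<\delta<\min\{1-\rho,\frac{2L}M\}$. Reserve for repair the slots $t$ with $\lfloor\delta t\rfloor>\lfloor\delta(t-1)\rfloor$. In the other slots, visit the users cyclically. During a visit, send new updates uncoded, $K$ packets each, until the user receives one in full.

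Job $j$ consists of the packets numbered $(j-1)N+1,\dots,jN$ of every user. Once they have all been sent, the job joins a first-come first-served queue, which is served in the repair slots by Lemma~\ref{lem:repair}. Jobs arrive at rate $(1-\delta)/(MN)$ almost surely. Their service requirements are i.i.d.\ with mean $N(L+o(1))$. Since $(1-\delta)L/M<\delta$, the strong law shows that, for large $N$, jobs leave at the rate at which they arrive. Each user thus has rate $(1-\delta)/M>\rho/M$.

Each visit ends with a delivery of age $O(1)$. The time between the ends of two successive visits to a user is, up to $O(1)$, equal to $K/(1-\delta)$ times a sum of $M$ independent geometric variables of mean $p^{-K}$. Its mean is $(1+o(1))KM/p^K$ and its variance is $O(M)$, uniformly in $\rho$. The renewal reward formula gives the claim.

{\bf (c)} Let $n=\min\{M,\lfloor n^*\rfloor+1\}$. Since $\rho<C$, we have $L\rho/(1-\rho)<M$, and so $n/(n+L)>\rho$. In each frame send $n$ updates uncoded, each generated just before its first slot. Then run Lemma~\ref{lem:repair} for $\lceil K(L+\xi)\rceil$ slots. For fixed $\xi>0$ we have $\phi\to0$ as $K\to\infty$. The rate constraint holds for small $\xi$ and large $K$.

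Without failures, the $k$-th most recently served user has age at most $K(k+(L+\xi)\lceil k/n\rceil)+O(1)$ at the end of a frame. Averaging over time adds at most half a frame. The average of $\lceil k/n\rceil$ over $k\in[M]$ is at most $M/(2n)+1$. Letting $K\to\infty$ and $\xi\to0$ bounds the normalized age by $\varphi(n)+L+\frac12$. If $n^*<M$, then $\varphi(n)\le\varphi(n^*)+\frac12$. Otherwise $n^*=\sqrt{ML}\ge M$, and $\varphi(M)-\varphi(n^*)=\frac12(\sqrt L-\sqrt M)^2\le L/2$.

\section{Proof of Lemma~\ref{lem:thin}}\label{app:thin}
Let $a$ be the largest integer with $\mu:=D\epsilon^a\ge9\ln D$. Then $\mu<9\epsilon^{-1}\ln D$ and, for large $b$,
\[
1\le a\le\ln D/\ln(1/\epsilon)\le\sqrt{\epsilon M}.
\]
Put $q=\rho/M$. For a set $\cA$ of users, let $W_\cA$ consist of all their updates generated before time $T+D$. Sums over $t$ run to $T+D$, and sums over $s$ run to $T$.

\noindent{\bf Step 1}. Let $|\cA|=a$ and define
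\[
e_t=H(X_t|W_\cA,Y_\cA^{t-1})-H(X_t|W_\cA,X^{t-1})\in[0,1].
\]
Apply \eqref{eq:chain2} to the users of $\cA$, with $\tau=0$ and $F_k=W_{\{i_k\}}$. Its right side is at least $K$ times the number of updates decoded by user $i_k$. By predictability,
\[
(1-\epsilon^k)\sum_t\E[\gamma_{k,t}]\ge qT-o(T).
\]
Since $1/(1-\epsilon^k)=1+c_k$, inequality \eqref{eq:chain1} gives
\[
\sum_t\E H(X_t|W_\cA,Y_\cA^{t-1})\le T\big(1-q(a+L_a)\big)+o(T).
\]
The updates decoded by the other users are functions of $X^{T+D}$ and are independent of $W_\cA$. Hence
\[
\sum_t\E H(X_t|W_\cA,X^{t-1})\ge(M-a)qT-o(T).
\]
Now $q(M+L)=1-\Delta$ and $L-L_a\le\epsilon^a/p^2$, so
\begin{equation}\label{eq:et}
\sum_t\E[e_t]\le T\Big(\Delta+\frac{\epsilon^a}{p^2M}\Big)+o(T).
\end{equation}

\noindent{\bf Step 2}. Suppose that $\cA\subset\cE_s$. For $t>s$, the observation $Y_\cA^{t-1}$ is part of $(X^{s-1},X_{s+1}^{t-1})$. Therefore
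\[
I(X_s;X_t|W_\cA,X^{s-1},X_{s+1}^{t-1})\le e_t,
\]
and the chain rule gives
\begin{equation}\label{eq:etas}
\eta_s\le I(X_s;W_\cA|X^{s-1})+\sum_{t=s+1}^{s+D}e_t.
\end{equation}
Sum \eqref{eq:etas} over the slots $s$ with $\cA\subset\cE_s$. The number $n_t$ of times that $e_t$ appears is dominated by a binomial variable with $D$ trials and mean $\mu$. By the Chernoff bound, $\Pr(n_t>2\mu)\le e^{-\mu/3}\le D^{-3}$. Thus $\E[n_te_t]\le2\mu\E[e_t]+D^{-2}$. The first term of \eqref{eq:etas} is predictable. Taking expectations and dividing by $\epsilon^a=\mu/D\ge1/D$, we get
\begin{multline}\label{eq:sumA}
\sum_s\E\big[\epsilon^{-a}1_{\{\cA\subset\cE_s\}}\eta_s\big]\\
\le\E I(X^T;W_\cA)+2D\sum_t\E[e_t]+\frac{T+D}{D}.
\end{multline}

\noindent{\bf Step 3}. Average \eqref{eq:sumA} over all sets $\cA$ of size $a$. By \eqref{eq:mono},
\[
I(X^T;W_\cA)\le\sum_{i\in\cA}I(X^T;W_{\{i\}}|W_{[i-1]}),
\]
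and the average of the right side is at most $aT/M$. Let $\zeta_s$ be the average of $\epsilon^{-a}1_{\{\cA\subset\cE_s\}}$. Then $\E[\zeta_s]=1$. For independent uniform $\cA,\cA'$,
\begin{align*}
\E[\zeta_s^2]&=\E\big[\epsilon^{-|\cA\cap\cA'|}\big]=\E\sum_{\cU\subset\cA\cap\cA'}(p/\epsilon)^{|\cU|}\\
&\le\Big(1+\frac a{\epsilon M}\Big)^a\le1+\frac{2a^2}{\epsilon M},
\end{align*}
since $\Pr(\cU\subset\cA')\le(a/M)^{|\cU|}$. As $0\le\eta_s\le1$, it follows that $\E[\eta_s]\le\E[\zeta_s\eta_s]+a\sqrt{2/(\epsilon M)}$. With \eqref{eq:et},
\[
\bar\eta\le2D\Delta+\frac1D+\frac aM+\frac{2\mu}{p^2M}+a\sqrt{\frac2{\epsilon M}}.
\]
The last three terms sum to at most $b\ln D/\sqrt M$ for large $b$.

\section{Proof of Theorem~\ref{thm:timely}}\label{app:timely}
A general code does not assign slots to updates, and the set of timely updates depends on future erasures. We first construct a predictable set of about $T/K$ candidates. We then test a sparse random subset of them, in the manner of the proof of the Chernoff bound in \cite{IK}.

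Fix an integer $n\ge2$ and consider only updates generated before time $T$. Let $\cD\supset\cT$ be the set of updates decoded by time $T$. For a set $\cB$ of updates and a set $\cA$ of users, let $\cB[\cA]$ be the part of $\cB$ intended for $\cA$. The function
\[
\psi_s(\cB)=I(X_s;W(\cB)|X^{s-1})\in[0,1]
\]
is predictable and increasing in $\cB$. Updates generated at time $s$ or later do not affect it. The other updates in $\cT[\cE_s]$ are functions of $(X^{s-1},X_{s+1}^{s+D})$. Hence
\begin{equation}\label{eq:psieta}
\psi_s(\cT[\cE_s])\le\eta_s.
\end{equation}

\noindent{\bf Step 1}. Let $\cS_0=\varnothing$ and $\cS_s=\cS_{s-1}\cup\cB_s$, where $\cB_s$ maximizes
\[
I(W(\cB);X^s|W(\cS_{s-1}))-K|\cB|/n
\]
over the sets $\cB$ disjoint from $\cS_{s-1}$. Ties are broken by a fixed rule, so $\cS_s$ is predictable. Neither adding nor removing a set $\cB$ improves $\cB_s$. Thus, for $\cB\cap\cS_s=\varnothing$,
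\begin{equation}\label{eq:P1}
I(W(\cB);X^s|W(\cS_s))\le K|\cB|/n,
\end{equation}
and, for $\cB\subset\cB_s$,
\begin{equation}\label{eq:P2}
I(W(\cB);X^s|W(\cS_s\setminus\cB))\ge K|\cB|/n.
\end{equation}
By \eqref{eq:P1}, $\cD\subset\cS_T$. By the chain rule, \eqref{eq:mono} and \eqref{eq:P2},
\begin{align*}
T&\ge I(W(\cS_T);X^T)\\
&=K|\cD|+\sum_sI\big(W(\cB_s\setminus\cD);X^T\big|W(\cD\cup\cS_{s-1})\big)\\
&\ge K|\cD|+K|\cS_T\setminus\cD|/n.
\end{align*}
Since $K\E|\cD|\ge\rho T-o(T)$, we obtain
\begin{equation}\label{eq:size}
K\E|\cS_T|\le T\big(1+n(1-\rho)\big)+o(T).
\end{equation}

Next, let $\cN\subset\cD$ and $\cN_s=\cN\cap\cS_s$. The increase of $I(W(\cN_s);X^s)$ from $s-1$ to $s$ equals
\[
\psi_s(\cN_s)+I\big(W(\cN_s\setminus\cN_{s-1});X^{s-1}\big|W(\cN_{s-1})\big).
\]
By \eqref{eq:mono} and \eqref{eq:P1}, the last term is at most $K|\cN_s\setminus\cN_{s-1}|/n$. The increases sum to $K|\cN|$. Therefore
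\begin{equation}\label{eq:inject}
\sum_{s=1}^T\psi_s(\cN\cap\cS_s)\ge(1-1/n)K|\cN|\qquad(\cN\subset\cD).
\end{equation}

\noindent{\bf Step 2}. Mark each update with probability $1/n$, independently of everything else. Let $\cM_s$ be the marked part of $\cS_s$. Let $\cA$ be an auxiliary random set that contains each user independently with probability $\alpha=1-p^{1/n}$. Let $\bar\psi_s$ be the average of $\psi_s(\cM_s[\cA])$ over $\cA$ only.

The set $\cE_s$ is distributed as the union of $n$ independent copies $\cA^{(j)}$ of $\cA$. In this representation, monotonicity gives $n\psi_s(\cM_s[\cE_s])\ge\sum_j\psi_s(\cM_s[\cA^{(j)}])$. Also $e^{-ny}\le1-(1-e^{-n})y$ on $[0,1]$. Given the marks and the past, the conditional mean of $\exp(-n^2\psi_s(\cM_s[\cE_s]))$ is therefore at most
\[
\big(1-(1-e^{-n})\bar\psi_s\big)^n\le\exp\big(-n(1-e^{-n})\bar\psi_s\big).
\]
Consequently $\E[Z]\le1$, where
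\[
Z=\exp\sum_{s=1}^T\Big(n(1-e^{-n})\bar\psi_s-n^2\psi_s(\cM_s[\cE_s])\Big).
\]

\noindent{\bf Step 3}. Fix the realization and suppose that $\cM_T\subset\cT$. Apply \eqref{eq:inject} to $\cN=\cM_T[\cA]$ and average over $\cA$. This gives $\sum_s\bar\psi_s\ge(1-1/n)K\alpha|\cM_T|$. Together with \eqref{eq:psieta},
\[
Z\ge x^{|\cM_T|}e^{-n^2\sum_s\eta_s},\qquad x:=e^{K\alpha(n-1)(1-e^{-n})}.
\]
Since $\cT\subset\cS_T$, the average of $Z$ over the marks is at least
\[
\Big(1-\frac1n\Big)^{|\cS_T|}\Big(1+\frac x{n-1}\Big)^{|\cT|}e^{-n^2\sum_s\eta_s}.
\]
This expression has mean at most one. By Jensen's inequality its logarithm has mean at most zero. With \eqref{eq:size},
\begin{equation}\label{eq:fD}
f_D\le\frac{(1+n(1-\rho))\ln(1+\frac1{n-1})+Kn^2\bar\eta}{\ln(1+\frac x{n-1})}.
\end{equation}

As $n\to\infty$ we have $x\to p^{-K}$, so the ratio of the two logarithms tends to $p^K$. Fix $n$ such that this ratio is at most $p^K+\xi/2$. It remains to make $1-\rho$ and $\bar\eta$ small. First, $1-\rho\le\Delta+L/M\le c_0(1+\epsilon/p^2)$. Second, $f_D$ increases with $D$, so we may replace $D$ by $\max\{D,D_0\}$ for an integer $D_0\ge\max\{b,3\}$. For small $c_0$, Lemma~\ref{lem:thin} then applies and gives
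\[
\bar\eta\le2D_0c_0+1/D_0+b(c_0+\sqrt{c_0}\ln D_0).
\]
Choose $D_0$ large and then $c_0$ small.

\section{Proof of Theorem~\ref{thm:short}}\label{app:short}
Let $Q\ge D$ be an integer. For $t\ge Q$, keep only the $Q$ terms of \eqref{eq:area} with $t-u<Q$. Bound $N(u,t)$ by the number of updates generated at time $u$ or later and decoded by time $t$. An update with delay $d\ge1$ is counted in at most $(Q-d)^+(Q-d+1)/2$ pairs $(u,t)$. This is at most $Q(Q-1)/2$ always, and at most $(Q-D)^2/2$ if $d>D$. At most $T/K$ updates are decoded by time $T$. The average age $J$ of any policy therefore satisfies
\begin{equation}\label{eq:JQ}
J\ge Q-\frac{f_DQ^2+(1-f_D)(Q-D)^2}{2KM}.
\end{equation}
The same count with $Q=KM$ gives $J\ge(KM+1)/2$.

If $M\Delta\to0$, take $Q=D=\lfloor KM/p^K\rfloor$. Theorem~\ref{thm:timely} gives $f_D\le p^K+o(1)$ uniformly over feasible policies, and \eqref{eq:atcap} follows.

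For $Q=KM$, \eqref{eq:JQ} gives $J\ge KM/2+(1-f_D)D/2$. Apply Theorem~\ref{thm:timely} with $\xi=(1-p^K)/2$ and $D=\lfloor\min\{c_0/\Delta,M\}\rfloor$. This proves \eqref{eq:anygap} when $M$ is large and $\Delta\le c_0$. In the remaining cases $\min\{M,1/\Delta\}$ is bounded, and $J\ge(KM+1)/2$ suffices.

\section{Proof of Theorem~\ref{thm:long}}\label{app:long}
Here $M$ and $\epsilon$ are fixed, and each $o(1)$ is deterministic and uniform over policies as $K\to\infty$. We use a standard property of the triangular kernel. If the points $y_t$ lie in an interval of length $R$, then, for $h>0$ and real $x_t$,
\begin{equation}\label{eq:fejer}
\sum_{s,t}x_sx_t\Big(1-\frac{|y_s-y_t|}h\Big)^+\ge\frac{h(\sum_tx_t)^2}{R+h}.
\end{equation}
Indeed, the left side is $h^{-1}\int(\sum_tx_t1_{\{y_t\le y<y_t+h\}})^2dy$, and the Cauchy-Schwarz inequality applies.

Define
\[
\kappa=\sum_{a=1}^M\Big(1-\frac{L_a}L\Big)=\frac1L\sum_{k=1}^M(k-1)c_k.
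\]
Since $c_k$ decreases, $L_a\ge aL/M$, and so $\kappa\le(M-1)/2$. Since $c_k\le c_jc_{k-j}$ for $0<j<k$, we also have $\kappa\le L$.

Divide time into blocks of $T=K^2$ slots. Fix a block and number its slots $1,\dots,T$. Let $X^t$ include all inputs before the block, and replace $g_i(t)$ by its positive part. The sum over the block of the mean age of the users is at least
\[
\Gamma=\sum_{1\le u\le t\le T}\big(1-N(u,t)/M\big).
\]
Put $v_t=H(X_t|X^{t-1})\in[0,1]$, $\nu(t)=\sum_{s=1}^tv_s$ and $\sigma(t)=t-\nu(t)$. Let $V=\nu(T)$ and $S=\sigma(T)$.

\noindent{\bf Step 1}. {\it Decoding requires redundancy.} Let $0\le\tau\le T$, and let $F_1,\dots,F_n$ be single updates of distinct users, generated at times in $[T]$. Consider the martingale
\[
Z_k(t)=\sum_{s=\tau+1}^t\Big(\frac{1_{\{\cA_k\not\subset\cE_s\}}}{1-\epsilon^k}-1\Big)\gamma_{k,s}.
\]
Each increment lies in a predictable interval of length at most $\gamma_{k,s}/p$. By Hoeffding's lemma, $\exp(\lambda Z_k(t)-\lambda^2\sum_{s\le t}\gamma_{k,s}^2/(8p^2))$ is a supermartingale. If $Z_k(t)>0$, then \eqref{eq:chain2} gives $\sum_{s\le t}\gamma_{k,s}^2\le\sum_{s\le t}\gamma_{k,s}\le K/p$. The maximal inequality yields
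\[
\Pr\big(\max_tZ_k(t)\ge K^{2/3}\big)\le\exp(-2p^3K^{1/3}).
\]
The number of choices of $\tau$, $k$ and the list is polynomial in $K$. With probability $1-o(1/K)$, none of these events occurs. We assume this in Steps 1 to 4.

Suppose that $F_1,\dots,F_n$ are decoded by time $t\in[\tau,T]$, and put $H_k=H(F_k|F^{k-1},X^\tau)$. By \eqref{eq:chain2}, $(1+c_k)H_k\le\sum_s\gamma_{k,s}+K^{2/3}$. By \eqref{eq:chain1},
\begin{align*}
\sum_{k,s}\gamma_{k,s}&\le t-\tau-H(X_{\tau+1}^t|F^n,X^\tau)\\
&\le\sigma(t)-\sigma(\tau)+\sum_kH_k.
\end{align*}
Hence, with $z=MK^{2/3}$,
\begin{equation}\label{eq:red}
\sum_{k=1}^nc_kH(F_k|F^{k-1},X^\tau)\le\sigma(t)-\sigma(\tau)+z.
\end{equation}

Let $\ell=KL-z$, $w=KL/\ell=1+o(1)$, and
\[
\Lambda_{s,t}=\big(1-|\sigma(s)-\sigma(t)|/\ell\big)^+.
\]
Updates generated at time $u$ or later are independent of $X^u$. So \eqref{eq:red} with $\tau=u$ gives $\sigma(t)-\sigma(u)+z\ge KLN(u,t)/M$, and therefore
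\begin{equation}\label{eq:LamN}
\Lambda_{u,t}\le w\big(1-N(u,t)/M\big)\qquad(u\le t).
\end{equation}

\noindent{\bf Step 2}. {\it Deliveries lag behind innovation.} Let $d_i(u)$ be the first $t\le T$ with $g_i(t)\ge u$. Users without such a time are omitted from sums. Let $\omega_\tau(t)=1$ for $t\le\tau$, and $\omega_\tau(t)=\Lambda_{\tau,t}$ for $t>\tau$. We claim that, for $1\le u\le\tau$,
\begin{equation}\label{eq:lag}
\sum_i\omega_\tau(d_i(u))\le w\Big(\kappa+\frac{\nu(\tau)-\nu(u)}K\Big).
\end{equation}
Sort the times $d_i(u)$ as $t_1\le\dots\le t_n$. Let $F_a$ be an update generated at time $u$ or later that the corresponding user decodes at $t_a$. Put $b_a=H(F_a|F^{a-1},X^\tau)\le K$ and $y_a=(\sigma(t_a)-\sigma(\tau))^+$.

Apply \eqref{eq:red} to the reversed list $F_a,\dots,F_1$, with $t=\max\{t_a,\tau\}$. Its first $k$ conditional entropies sum to $H(F_{a-k+1}^a|X^\tau)\ge b_{a-k+1}+\dots+b_a$. Since $c_k$ decreases, summation by parts gives $y_a+z\ge\sum_{k\le a}c_kb_{a-k+1}$. Thus
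\[
(\ell-y_a)^+\le K(L-L_a)+\sum_{k\le a}c_k(K-b_{a-k+1}).
\]
The sum over $a$ is at most $KL\kappa+L\sum_a(K-b_a)$. As $F^n$ is independent of $X^u$,
\[
\sum_a(K-b_a)=I(F^n;X^\tau)\le\nu(\tau)-\nu(u).
\]
Dividing by $\ell$ proves \eqref{eq:lag}.

For $\tau<u\le t$ we have $\Lambda_{\tau,t}\le\Lambda_{\tau,u}\Lambda_{u,t}$. So \eqref{eq:lag}, with $u$ in place of $\tau$, also gives
\begin{equation}\label{eq:lag2}
\sum_i\omega_\tau(d_i(u))\le w\kappa\Lambda_{\tau,u}\qquad(u>\tau).
\end{equation}

\noindent{\bf Step 3}. {\it Age measured in innovation.} Define
\begin{align*}
G(t)&=\frac1M\sum_i\nu(g_i(t)),\qquad m_t=G(t)-G(t-1)\ge0,\\
U(t)&=\nu(t)-G(t)=\sum_{u\le t}v_u\big(1-N(u,t)/M\big),\\
B_{u,t}&=\Big(1-\frac{|\nu(t)-\nu(u)|}{KM}\Big)^+,\quad\beta(t)=\sum_{u\le t}v_uB_{u,t}.
\end{align*}
The sum $\beta(t)$ is an upper Riemann sum of mesh at most one. Hence $\beta(t)\le KM/2+1$ always, and $\beta(t)\ge KM/2$ once $\nu(t)\ge KM$.

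Since $Mm_t=\sum_uv_u|\{i:d_i(u)=t\}|$, we have
\[
G(\tau)+\sum_{t>\tau}m_t\Lambda_{\tau,t}=\sum_uv_u\cdot\frac1M\sum_i\omega_\tau(d_i(u)).
\]
Put $\vartheta=w\kappa/M$, which is at most $1/2$ for large $K$. The factor that multiplies $v_u$ is always at most one. If $u\le\tau$ and $B_{u,\tau}>0$, it is at most $1-B_{u,\tau}+\vartheta+w-1$ by \eqref{eq:lag}, and these $u$ have total weight $\sum v_u\le KM+1$. If $u>\tau$, it is at most $\vartheta\Lambda_{\tau,u}$ by \eqref{eq:lag2}. Therefore
\begin{equation}\label{eq:key}
U(\tau)\ge\beta(\tau)-(\kappa+o(1))K+\sum_{t>\tau}(m_t-\vartheta v_t)\Lambda_{\tau,t}.
\end{equation}

Sum the identity
\[
U(t)^2-U(t-1)^2=2U(t)(v_t-m_t)-(v_t-m_t)^2
\]
over the block. Since $U(0)=0$ and $\sum_tm_t=G(T)\le T$,
\begin{equation}\label{eq:swap}
\sum_tv_tU(t)\ge\frac{U(T)^2}2+\sum_tm_t\Big(U(t)+\frac{m_t}2\Big)-T.
\end{equation}
We insert \eqref{eq:key} on the right. The times with $\nu(t)<KM$ carry total weight $\sum m_t\le KM$, so
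\[
\sum_tm_t\beta(t)\ge\tfrac12KM\big(G(T)-KM\big).
\]
The form $\langle x,y\rangle=\sum_{s,t}x_sy_t\Lambda_{s,t}$ is positive semidefinite by \eqref{eq:fejer}. The terms involving $\Lambda$, together with $\frac12\sum_tm_t^2$, contribute at least
\begin{align*}
\tfrac12\langle m,m\rangle-\vartheta\langle m,v\rangle
&\ge\tfrac{1-\vartheta}2\langle m,m\rangle-\tfrac\vartheta2\langle v,v\rangle\\
&\ge\frac{(1-\vartheta)\ell G(T)^2}{2(S+\ell)}-w\vartheta\Gamma,
\end{align*}
where the last step uses \eqref{eq:fejer} and \eqref{eq:LamN}. Finally $G(T)+U(T)=V$, and so
\begin{align*}
\frac{U(T)^2}4+\frac{KM}2G(T)&\ge\frac{KMV}2-\frac{(KM)^2}4,\\
\frac{U(T)^2}4+\frac{\ell G(T)^2}{2(S+\ell)}&\ge\frac{\ell V^2}{2(S+3\ell)}.
\end{align*}
Terms of order $K^2$ are $o(KT)$. Thus \eqref{eq:swap} becomes
\begin{multline}\label{eq:I}
\sum_tv_tU(t)\ge\frac{KMV}2+\frac{(1-\vartheta)\ell V^2}{2(S+3\ell)}\\
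-w\vartheta\Gamma-(\kappa+o(1))KT.
\end{multline}

\noindent{\bf Step 4}. {\it Age measured in slots.} The updates counted by $N(u,t)$ are independent of $X^u$ and determined by $X^t$. So $KN(u,t)\le\nu(t)-\nu(u)$, and $1-N(u,t)/M-B_{u,t}\ge0$. Multiplying this difference by $v_uv_t\le1$ and summing gives
\[
\Gamma\ge\sum_{u\le t}B_{u,t}+\sum_tv_t\big(U(t)-\beta(t)\big).
\]
By \eqref{eq:fejer}, the first sum is at least $KMT^2/(2(V+KM))$. With \eqref{eq:I} and $\beta(t)\le KM/2+1$, we obtain
\begin{equation}\label{eq:block}
(1+w\vartheta)\frac\Gamma{KT}\ge\Psi_K(V/T)-\kappa-o(1),
\end{equation}
where
\[
\Psi_K(r)=\frac M{2(r+M/K)}+\frac{(1-\vartheta)(\ell/K)\,r^2}{2(1-r+3\ell/K^2)}.
\]

\noindent{\bf Step 5}. {\it Averaging.} On $[0,1]$ the function $\Psi_K$ is convex and $O(K)$. The event excluded in Step 1 therefore costs $o(1)$, and \eqref{eq:block} holds in expectation. The average of $\E[V]/T$ over the first $j$ blocks is the expected entropy per slot of the first $jT$ inputs. Its lower limit as $j\to\infty$ is at least $\rho$. By Jensen's inequality,
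\[
(1+w\vartheta)J_K(\rho)/K\ge\min_{\rho\le r\le1}\Psi_K(r)-\kappa-o(1).
\]
Let $K\to\infty$ and use $r^2/(1-r)\ge1/(1-r)-2$. Then
\[
\liminf_{K\to\infty}\frac{J_K(\rho)}K\ge\frac{(1-\kappa/M)(\Phi(\rho)-L)-\kappa}{1+\kappa/M}.
\]
We may assume $\Phi(\rho)\ge L$, since otherwise the theorem is trivial. Taking $r=C$ in \eqref{eq:Phi} shows that $\Phi(\rho)-L\le M$. The right side is thus at least $\Phi(\rho)-L-3\kappa\ge\Phi(\rho)-4L$.

\section{Proof of Corollary~\ref{cor:arrivals}}\label{app:arrivals}
The lower bound follows from Theorem~\ref{thm:short} and Remark~\ref{rem:arrivals}. For the upper bound, fix $\rho<\rho'<\rho''<1$ and use frames of $n$ slots. In the first $\lfloor\rho''n\rfloor$ slots of a frame, run the clique scheme of Appendix~\ref{app:upper} on up to $\rho'n$ packets of distinct users that arrived in the previous frame. In the other slots, retransmit the leftover packets uncoded until they are received.

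Let $M\to\infty$ and then $n\to\infty$. The number of arrivals in a frame is binomial with mean $\rho n$, and they belong to distinct users with probability tending to one. So a given packet is left over with probability $o(1)$. The leftover queue is therefore stable, and every user has rate $\theta$. In each frame, independently, the clique scheme delivers to a given user a packet of age at most $2n$ with probability $(1-o(1))n\theta$. The age is at most $O(n)+(1+o(1))/\theta=(1+o(1))M/\rho$.

\end{document}
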